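\documentclass{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem*{obs}{Observation}

\title{The Hardness of Learning Principles and Parameters Grammars
from a Single Construction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We give a short proof of Andreas's three hardness results for learning
  principled parametric grammars. We first show, using four kinds of production
  and one induction, that every Boolean circuit $f$ has a parametric
  context-free grammar whose language under the parameter setting $p$ is
  $\{f(p)\}$. To learn this grammar is to invert $f$. We then choose $f$ three
  times. The identity gives the unconditional lower bound for membership and
  equivalence queries, a 3-CNF formula gives {\sf NP}-hardness of learning from
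  positive presentations, and a multiplier gives hardness under the factoring
  assumption. The last result was originally stated for context-sensitive
  grammars. Since our grammar is context-free, the proof also settles the open
  problem in Andreas's paper.
\end{abstract}

\section{Introduction}

According to the ``Principles and Parameters'' account of language acquisition
\cite{cl93}, a child is born with most of a grammar in place and has only
finitely many choices left to make. Andreas \cite{and12} formalized this account
with his principled parametric context-free and context-sensitive grammars
(PPCFGs and PPCSGs), and showed that the remaining choices can be intractable.
His result has three parts. PPCFGs cannot be learned efficiently from membership
and equivalence queries; they cannot be learned efficiently from positive
presentations if $\mathsf{P} \neq \mathsf{NP}$; and random PPCSGs cannot be
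learned efficiently if factoring is hard.

The original proof builds a separate grammar for each part. The second and third
grammars each need two propositions, and the third multiplies in unary and then
compresses the product with context-sensitive carry rules. Andreas asked whether
context-free rules would suffice there.

Do the three parts have a common cause? We show that they do: a PPCFG can
evaluate any circuit on its own parameters and print the result. This one
construction replaces all three grammars, and no derivation has to be analyzed
for either satisfiability or arithmetic. The only theorem we assume is that 3SAT
is {\sf NP}-complete \cite{coo71,kar72}.

After recalling the model and the earlier ideas that we use, we give the
construction and then read off the three results in their original order.

\section{Background}

\subsection{Definitions}

\subsubsection{Parametric grammars}

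We work in the model of \cite{and12}.

\begin{defn}
  A {\bf PPCFG} $\Gamma$ consists of nonterminals, terminals, a start symbol and
  a finite list of {\bf groups} of context-free productions. The left-hand sides
  within a group may differ. A {\bf parameter setting} $p$ selects one
  production from each group, and the selected productions form an ordinary
  grammar $\Gamma_p$. A {\bf PPCSG} may also use context-sensitive productions.
\end{defn}

We write $|\Gamma|$ for the total number of symbols in the productions. Our
groups have one or two members. Those with one member involve no choice (they
may be padded with a duplicate), so we write a setting as a bit string with one
bit for each two-member group. As in \cite{and12}, both kinds of grammar may have
productions $A \to \varepsilon$, so every PPCFG is a PPCSG.

\subsubsection{Learning from presentations and queries}

\begin{defn}
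  A {\bf learner} is given $\Gamma$ and some of the following kinds of access to
  a target $l$, which is the language of an unknown setting of $\Gamma$.
  \begin{enumerate}
    \item A {\bf positive presentation} \cite{gol67} lists the words of $l$, with
      repetitions allowed.
    \item A {\bf membership oracle} takes a word and says whether it is in $l$.
    \item An {\bf equivalence oracle} takes a setting $p$. It accepts if
      $L(\Gamma_p) = l$, and otherwise returns a counterexample, that is, a word
      in exactly one of the two languages.
  \end{enumerate}
  The learner {\bf succeeds} if it outputs a setting $p$ with $L(\Gamma_p) = l$.
  It is {\bf efficient} if its running time is polynomial in $|\Gamma|$ and the
  length of the longest word it receives. Its guarantees must hold for every
  presentation and every choice of counterexamples.
\end{defn}

Equivalence queries range over the settings of $\Gamma$, as they do in the proof
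of \cite[Theorem 1]{and12}. For positive presentations, the reductions in
\cite{and12} require only that $\Gamma_p$ generate the examples shown. All our
languages have exactly one word, so generating an example is the same as
succeeding, and our results cover this weaker requirement too.

\subsection{Earlier hardness arguments}

The counting argument in Section~\ref{generic} is Angluin's lower bound for
singleton sets \cite{ang88}, which is also the argument used in \cite{and12}. We
shorten its presentation but claim no new idea there.

Representing gates by nonterminals is the textbook way to prove that emptiness of
context-free grammars is {\sf P}-complete, a theorem of Jones and Laaser
\cite{jl76}; see also \cite{gol81,ghr95}. Keeping two symbols per wire to handle
negation is the familiar dual-rail device, as in \cite{gol77}. Our contribution
is to let the parameters supply the inputs of the circuit and to let the start
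symbol print its outputs, which turns learning into inversion.

Several neighboring problems are known to be hard. Matching a pattern with
variables to one word is {\sf NP}-complete \cite{ang80,ms19}, and Viterbi
training of probabilistic grammars is {\sf NP}-hard \cite{cs10}. Kearns and
Valiant \cite{kv94} and Angluin and Kharitonov \cite{ak95} use public-key
cryptography to show that even predicting membership is hard for automata and
grammars. We need none of these results.

\section{Circuit Grammars}

\subsection{Motivation}

A nonterminal whose language is either $\{\varepsilon\}$ or $\emptyset$ acts as a
test. In the first case it disappears from a derivation, and in the second it
prevents the derivation from finishing. Two tests side by side pass exactly when
both do. A grammar can therefore follow the truth table of a gate without adding
anything to the word it generates.

\subsection{Construction}

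Let $f : \{0,1\}^n \to \{0,1\}^m$ be given by a circuit. Its wires are the inputs
$x_1, \dots, x_n$ followed by gates $g = \phi(u,v)$, where $\phi$ is a Boolean
function of two bits and $u,v$ are earlier wires, possibly equal. Some wires
$z_1, \dots, z_m$ are designated as outputs.

\begin{defn}
  The {\bf circuit grammar} $\Gamma^f$ has terminals $0$ and $1$, start symbol
  $S$, nonterminals $Y_1, \dots, Y_m$, and nonterminals $[u,0]$ and $[u,1]$ for
  every wire $u$. With $a$ and $b$ ranging over $\{0,1\}$, its groups are
  \begin{align*}
    &([x_i,0] \to \varepsilon,\ \ [x_i,1] \to \varepsilon)
      && \text{for each } i, \\
    &([g,\phi(a,b)] \to [u,a]\,[v,b])
      && \text{for each gate } g = \phi(u,v) \text{ and each } a, b, \\
    &(Y_j \to b\,[z_j,b])
      && \text{for each } j \text{ and each } b, \\
    &(S \to Y_1 \cdots Y_m).
  \end{align*}
  The setting $p \in \{0,1\}^n$ selects the productions
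  $[x_i,p_i] \to \varepsilon$.
\end{defn}

The size of $\Gamma^f$ is linear in the number of wires and outputs, and the
grammar can be written down in polynomial time.

\begin{prop}
  \label{evaluate}
  For every setting $p$, we have $L(\Gamma^f_p) = \{f(p)\}$.
\end{prop}

\begin{proof}
  We show by induction along the wires that $[u,b]$ generates $\{\varepsilon\}$
  if $u$ has value $b$ on input $p$, and generates nothing otherwise. For inputs
  this is the definition of the setting. For a gate $g = \phi(u,v)$, just one of
  the four right-hand sides $[u,a]\,[v,b]$ generates anything, namely the one in
  which $a$ and $b$ are the values of $u$ and $v$. It generates
  $\{\varepsilon\}$, and $\phi(a,b)$ is then the value of $g$. This completes the
  induction. Hence $Y_j$ generates exactly the $j$th bit of $f(p)$, and $S$
  generates exactly $f(p)$.
\end{proof}

\subsection{Inversion}

\begin{prop}
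  \label{invert}
  Let $A$ be an efficient learner, allowed a positive presentation and both
  oracles. There is a polynomial-time algorithm which, given a circuit $f$ and a
  word $y \in \{0,1\}^m$, either returns a preimage of $y$ or reports failure. If
  $y$ is in the range of $f$, it returns a preimage with at least the probability
  that $A$ succeeds on $\Gamma^f$ with target $\{y\}$. It is deterministic if $A$
  is.
\end{prop}

\begin{proof}
  Run $A$ on $\Gamma^f$ up to its time bound, presenting $y, y, \dots$. Accept a
  membership query $w$ exactly when $w = y$. Accept an equivalence query $p$ if
  $f(p) = y$, and otherwise return the counterexample $y$. If $A$ outputs a $p$
  with $f(p) = y$, return it; otherwise report failure. By
  Proposition~\ref{evaluate}, all the answers are correct for the target
  $\{y\}$, and success means precisely that $f(p) = y$. The only word $A$
  receives is $y$, so its time bound is polynomial in the size of the circuit.
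\end{proof}

\section{Generic hardness: the identity}
\label{generic}

\begin{thm}
  \label{queries}
  No efficient algorithm learns the PPCFGs from membership and equivalence
  queries. More precisely, there is a PPCFG of size $O(n)$, with words of length
  $n$, on which every learner that always succeeds needs at least $2^n - 1$
  queries in the worst case.
\end{thm}

\begin{proof}
  Let $f$ be the identity on $n$ bits, so that $L(\Gamma^f_p) = \{p\}$. Reject
  every query, giving $p$ itself as the counterexample to the setting $p$. Each
  query names one word, as does the final output, so a run with at most $q$
  queries names at most $q+1$ words. If $y \in \{0,1\}^n$ is not among them, the
  answers were correct for the target $\{y\}$ and the learner has not succeeded.
  Thus $q$ queries can suffice only if $q + 1 \geq 2^n$.
\end{proof}

\section{Complexity-theoretic hardness: a formula}

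\begin{thm}
  \label{sat}
  Unless $\mathsf{P} = \mathsf{NP}$, no efficient deterministic algorithm learns
  the PPCFGs from positive presentations, even with the help of both oracles.
\end{thm}

\begin{proof}
  Regard a 3-CNF formula as a circuit $f$ with one output, and take $y = 1$.
  Given such a learner, the algorithm of Proposition~\ref{invert} returns a
  preimage exactly when the formula is satisfiable. It therefore decides 3SAT in
  polynomial time.
\end{proof}

\section{Cryptographic hardness: a multiplier}

As in \cite{and12}, a random learning problem is obtained from a random number
to be factored. Let $N$ be drawn from any family of distributions on composite
numbers, such as products of two random primes of equal length. We say that
\emph{factoring is hard} for this family if no probabilistic polynomial-time
algorithm finds a nontrivial factor of $N$ with non-negligible probability.

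Given $N$, define $n$ by $2^n \leq N < 2^{n+1}$. Let $M$ be the schoolbook
multiplication circuit, with $O(n^2)$ gates, which takes two integers in
$[0,2^n)$ to their product written with $2n$ bits. The random learning problem
has grammar $\Gamma^M$ and target $\{N\}$, where $N$ is also written with $2n$
bits.

\begin{thm}
  \label{factor}
  If factoring is hard, no efficient algorithm learns these random PPCFGs with
  non-negligible probability from positive presentations, from an equivalence
  oracle, or from both together with a membership oracle. In particular, the same
  holds for random PPCSGs. Moreover, an efficient deterministic learner that
  always succeeds on these grammars would give a polynomial-time algorithm for
  factoring all integers.
\end{thm}

\begin{proof}
  Nontrivial factors of $N$ are at most $N/2 < 2^n$, so $N$ is in the range of
  $M$. Any preimage of $N$ is a pair of numbers below $2^n \leq N$, and so is a
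  nontrivial factorization. By Proposition~\ref{invert}, we can therefore split
  $N$ in polynomial time with at least the learner's probability of success.
  Averaging over $N$ gives the first claim. If the learner always succeeds, the
  algorithm splits every composite and reports failure on every prime $N > 3$,
  so applying it repeatedly gives complete factorizations.
\end{proof}

The open problem of \cite[Section 6]{and12} asks whether random PPCFGs can be
learned from positive presentations with non-negligible probability when
factoring is hard. Theorem~\ref{factor} shows that they cannot. Note also that
$\Gamma^M$ depends only on the length of $N$, so the principles are fixed and
only the parameters vary.

This completes the proof of all three results. We add one observation for readers
who prefer stricter conventions than those of \cite{and12}, under which a
context-sensitive production may not erase. It adapts the usual reduction for
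pattern matching \cite{ang80}, \cite[Section 3]{ms19}, using a standard linear
encoding of NAND (see, for example, \cite{gos06}).

\begin{obs}
  The impossibility results above remain true for grammars that have no
  $\varepsilon$-productions and only one left-hand side in each group.
\end{obs}

\begin{proof}
  Rewrite $f$ with NAND gates, say $s$ of them, at a constant factor in size. For
  bits $u$ and $v$, the equation $u + v + 2g + t = 3$ has exactly one solution in
  bits $g$ and $t$, and in that solution $g = \mathrm{NAND}(u,v)$. Give each wire
  $u$ a group $(X_u \to c,\ X_u \to cc)$ and each gate $g$ a further group
  $(T_g \to c,\ T_g \to cc)$, where $c$ is a terminal and the two choices stand
  for $0$ and $1$. The only other production rewrites $S$ as the concatenation of
  the blocks $X_u X_v X_g X_g T_g \#$, one for each gate
  $g = \mathrm{NAND}(u,v)$, followed by $X_{z_1} \# \cdots X_{z_m} \#$.

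  Each setting generates one word, which can be computed by substitution. This
  word equals
  \[
    w_y = (c^8 \#)^s \, c^{1+y_1} \# \cdots c^{1+y_m} \#
  \]
  exactly when all the gate equations hold and the outputs spell $y$. Such a
  setting exists if and only if $y$ is in the range of $f$, and its input bits
  are then a preimage of $y$. The simulation in Proposition~\ref{invert} thus
  works with target $\{w_y\}$, and Theorems~\ref{sat} and~\ref{factor} follow as
  before. For the identity circuit, which has no gates, the settings generate
  $2^n$ distinct words of length at most $3n$, so the count in
  Theorem~\ref{queries} applies as well.
\end{proof}

\section{Conclusion}

We have derived the three hardness results of \cite{and12} from the identity
$L(\Gamma^f_p) = \{f(p)\}$, and removed the need for context-sensitivity in the
third. Like the original results, ours concern learners that must handle
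arbitrary principles, and they leave room for the principles of human language
to be easy ones. They do show how little is needed for parameter setting to be
hard: the language may consist of a single sentence, and the learner may already
have heard it.

\end{document}
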